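# Two-Ended Pessimism for Tabular Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) guards against distribution mismatch by penalizing poorly sampled state-action pairs. The empirical Bernstein penalty adapts to the data, but it is valid only for a value function fixed in advance. Making it valid for all value functions, pair by pair, costs a factor $\sqrt S$, where $S$ is the number of states. For finite MDPs, we show that it suffices to charge the Bernstein penalty at *both ends* of each logged transition. The resulting penalty has a closed form and contains $S$ only inside a logarithm. It holds for all value functions and all weightings of the pairs at once, even for adaptively collected data.

For known rewards in $[0,1]$, a known initial distribution and discount at least $1/2$, we obtain simultaneous confidence intervals for all stationary policies and all rewards. We also obtain a polynomial-time algorithm whose regret against any such policy is at most a constant times that policy's own penalty. For every transition kernel and all positive sample counts, the leading term matches, up to a logarithm, a local lower bound in which the value function may vary by about one temporal-difference error. A corresponding regret lower bound holds, up to a lower-order remainder, when each state has a second, known action and rewards may be real-valued.

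## 1. Introduction

Reinforcement learning seeks a good policy in a Markov decision process (MDP) with unknown transitions. In offline RL the learner has only a batch of transitions logged by someone else. A policy may then look good in the fitted model merely because it exploits sampling noise, an effect known as spurious correlation (Jin et al., 2021). Pessimistic methods subtract a penalty to cancel it. Penalties of empirical Bernstein type (Maurer & Pontil, 2009) give minimax-optimal regret (Li et al., 2024a) and bounds that adapt to the variances of the instance (Yin & Wang, 2021a).

These analyses need the value function to be nearly independent of the noise at each pair. Backward induction or a leave-one-out argument (Agarwal et al., 2020) arranges this for one algorithm and one reward fixed in advance. The guarantee does not cover a policy selected in another way, or a reward fitted to the same batch. Concentrability coefficients do not fill this gap, because they depend on the unknown dynamics (Jiang & Xie, 2025).

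Koppel et al. (2024) asked for a computable measure of the information in a batch that copes with multimodal transitions. They proposed a Stein discrepancy, meant to bound the error of every value function at each pair. At a single pair, however, such a bound controls a total variation distance and can be no smaller than order $\sqrt{S/n}$ in general, for $n\ge S$ samples. Existing uniform bounds either pay $\sqrt S$ at each pair (Li et al., 2024b; Ridel & Cohen, 2026), or pay it once and give up adaptivity to the variance (Al-Marjani et al., 2023). This leads to our question:

*Is there a computable bound on spurious correlation that holds for every policy and reward, and is as small as the batch at hand allows?*

Our answer views the batch as a bipartite graph in which each transition joins a pair to a next state. The Bernstein penalty groups the weighted temporal-difference (TD) errors by the pair they leave. We add the same expression, grouped by the state they enter. We call the result *two-ended pessimism* (TEP). Our **contributions** are to:

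- prove that the two-ended penalty bounds spurious correlation for all value functions and weightings simultaneously (Theorem 3.1);
- derive plug-in confidence intervals that hold for all policies and rewards (Theorem 4.1);
- give a polynomial-time algorithm whose regret adapts to the comparator's TD errors and to the graph of the batch (Theorem 4.2), with no assumption on mixing or on the shape of the transitions;
- prove local lower bounds at every kernel and all positive counts, for estimation (Theorem 4.4) and, to leading order and with an added known action, for regret (Theorem 4.5).

For a single reward fixed in advance, the new half of the penalty is unnecessary, and existing algorithms can have smaller regret. Table 1 (Appendix A) compares the available bounds.

## 2. Problem Formulation

The MDP has $S$ states and $A$ actions. We write $x=(s,a)$ for a pair, $y$ for a next state, and $P_x=(P_{xy})_y$ for the transition law. For a function $V$ on states, $P_xV=\sum_yP_{xy}V(y)$ and $\mathrm{sp}(V)=\max V-\min V$.

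A *task* consists of a reward $r\in[0,1]^{SA}$, an initial distribution $\rho$ and a discount $\gamma\in[1/2,1)$. The task is given to the learner and may depend on the batch. Put $H=1/(1-\gamma)$.

Policies are stationary and may be randomized. A policy $\pi$ has value function $V^\pi$ and return $J(\pi)=\rho V^\pi$. Its occupancy $d^\pi(x)$ is the expected discounted number of visits to $x$, and has total mass $H$. The occupancies are exactly the nonnegative solutions of

$$\sum_a d(y,a)=\rho(y)+\gamma\sum_x d(x)P_{xy}\quad\text{for all }y.\tag{2.1}$$

A solution $d$ is the occupancy of the policy $\pi(a\mid s)\propto d(s,a)$. Multiplying (2.1) by any function $W$ and summing gives

$$J(\pi)=\rho W+\sum_{x=(s,a)}d^\pi(x)\,[\,r(x)+\gamma P_xW-W(s)\,].\tag{2.2}$$

### 2.1. Offline Reinforcement Learning

The batch is $\mathcal D=(x_t,y_t)_{t=1}^T$, with $T$ fixed. We assume only that $y_t\sim P_{x_t}$ given $x_t$ and the past. This covers independent samples, a single trajectory, and behavior policies that adapt as data arrive.

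Let $n_x$ and $n_{xy}$ be the counts, and let $\bar n_x=\max\{1,n_x\}$. The empirical model is $\hat P_{xy}=n_{xy}/n_x$, with $\hat P_x$ a self-loop if $n_x=0$. A hat marks any quantity computed in this model, such as $\hat d^\pi$, $\hat V^\pi$, $\hat J(\pi)$ and the one-step variance $\widehat{\mathrm{Var}}_x(V)$.

### 2.2. Pessimism in Offline RL

Apply (2.2) in the empirical model with $W=V^\pi$. This gives

$$\hat J(\pi)-J(\pi)=\gamma\sum_x\hat d^\pi(x)(\hat P_x-P_x)V^\pi.\tag{2.3}$$

When the policy or reward depends on the batch, so do both $\hat d^\pi$ and $V^\pi$. We therefore need to bound

$$\mathrm{Err}(d,V)=\sum_x d(x)\,|(\hat P_x-P_x)V|$$

for all weightings $d\ge0$ and all functions $V$ together.

## 3. Two-Ended Pessimism

**On per-pair and Stein penalties.** Suppose $P_x$ is uniform and $V$ equals $H$ on the observed successors of $x$ and $0$ elsewhere. Then $(\hat P_x-P_x)V\ge H(1-n_x/S)$.

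For scalar states, the Stein kernel in (3.7) of Koppel et al. (2024) then has mean zero and diagonal $2(1-1/e)$. The squared discrepancy thus has expectation $2(1-1/e)/n_x$. Their Proposition 3.1 therefore cannot hold for all $V$ in this case, and we do not use it.

Their goal can still be reached after summing over pairs. A single function $V$ has one value at each state, so it cannot align with the noise of many pairs that share their successors.

### 3.1. The Two-Ended Penalty

Take one vertex for each pair and one for each state. Write $t\ni v$ if $v=x_t$ or $v=y_t$. Given $d$ and $V$, define the sample weights and weighted TD errors

$$w_x=\frac{d(x)}{\bar n_x},\qquad z_t=w_{x_t}\big(V(y_t)-\hat P_{x_t}V\big).$$

Attach to each vertex its total noise and its largest weight:

$$\phi_v=\Big(\sum_{t\ni v}z_t^2\Big)^{1/2},\qquad \omega_x=w_x,\qquad \omega_y=\max_{t:\,y_t=y}w_{x_t}.$$

An empty maximum is $0$. Summing over vertices gives

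$$N(d,V)=\underbrace{\sum_x\phi_x}_{\mathrm{Out}(d,V)}+\underbrace{\sum_y\phi_y}_{\mathrm{In}(d,V)},\qquad I(d)=\sum_v\omega_v.$$

The term $\mathrm{Out}(d,V)=\sum_xd(x)(\widehat{\mathrm{Var}}_x(V)/\bar n_x)^{1/2}$ is the usual Bernstein penalty. The term $\mathrm{In}(d,V)$ is its counterpart at the other end of each transition. Fix $\delta\in(0,1)$ and set

$$L=\log\frac{250\,SA(T+1)^2}{\delta},\qquad \mathrm{Pen}(d,V)=\sqrt L\,N(d,V)+HL\,I(d).$$

**Theorem 3.1.** *With probability at least $1-\delta$, for all $d\ge0$ and all $V\in\mathbb R^S$,*

$$\mathrm{Err}(d,V)\le22\Big(\sqrt L\,N(d,V)+L\,\mathrm{sp}(V)\,I(d)\Big).\tag{3.1}$$

The proof is in Appendix D.1. Each $z_t$ is determined by two numbers at each of its endpoints. The part of the error carried by the $k$ most important vertices can therefore be described with $O(kL)$ bits. We rank the vertices and apply this observation for $k=1,2,4,\dots$.

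### 3.2. Two-Ended Pessimistic Value Iteration

The penalty depends on the value function, and it couples pairs that share a successor. We handle the first issue by repeatedly refining a reference function $W$. We handle the second by letting an adversary divide each state's charge among its predecessors.

Add to each state a *stop* action, with reward $0$ and $P_x=\hat P_x=0$. Stop pairs do not enter $N$ or $I$, and (2.1)–(2.3) remain valid. The empirical Bellman residual of $W$ is

$$g_W(x)=r(x)+\gamma\hat P_xW-W(s).$$

Put $Z_{xy}=|W(y)-\hat P_xW|$. Let $\mathcal B(W)$ be the set of all penalties

$$b(x)=\frac{44\sqrt L}{\bar n_x}\Big[\Big(\sum_yn_{xy}Z_{xy}^2\Big)^{1/2}+\sum_y\sqrt{n_{xy}}\,Z_{xy}u_{xy}\Big]+\frac{10^5HL}{\bar n_x}\Big[1+\sum_y\theta_{xy}\Big]+\frac{|g_W(x)|}{10}.$$

Here $u,\theta\ge0$ vanish when $n_{xy}=0$, and for each $y$ they satisfy $\sum_xu_{xy}^2\le1$ and $\sum_x\theta_{xy}\le1$. Stop pairs receive only the last term. We have not optimized the constants. For every $d\ge0$,

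$$\max_{b\in\mathcal B(W)}\langle d,b\rangle=44\sqrt L\,N(d,W)+10^5HL\,I(d)+\tfrac1{10}\langle d,|g_W|\rangle.\tag{3.2}$$

Each round of TEP-VI solves a game between an empirical occupancy and a penalty in $\mathcal B(W)$. The value function under the equilibrium penalty becomes the next reference. Appendix C gives the pseudo-code.

**Computational Effort.** Given $d$ and $V$, evaluating $\mathrm{Pen}$ takes $O(T+SA)$ operations. TEP-VI runs $O(\log T)$ rounds. Each solves one second-order cone program with $O(T+SA)$ variables and one tabular MDP. Solving the games only to duality gap $\zeta$ adds at most $\zeta$ to the regret.

## 4. Convergence

Throughout, $\lesssim$ hides only universal constants. The first two theorems need no coverage assumption.

**Theorem 4.1.** *On the event of Theorem 3.1, for every task and every policy $\pi$,*

$$|J(\pi)-\hat J(\pi)|\le44\sqrt L\,N(\hat d^\pi,\hat V^\pi)+10^5HL\,I(\hat d^\pi).$$

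**Theorem 4.2.** *On the same event, for every task and every policy $\pi$, the output $\hat\pi$ of TEP-VI satisfies*

$$J(\pi)-J(\hat\pi)\lesssim\mathrm{Pen}(d^\pi,V^\pi)\lesssim\sqrt{L\,\mathbb V^\pi I(d^\pi)}+HL\,I(d^\pi),$$

*where $\mathbb V^\pi=\sum_xd^\pi(x)\mathrm{Var}_{P_x}(V^\pi)\le4H\,\mathrm{sp}(V^\pi)$.*

Both are proved in Appendix E. The interval in Theorem 4.1 is computed by evaluating $\pi$ in the empirical model. It stays valid after any amount of policy selection or reward design on the same batch.

Theorem 4.1 also implies $(J(\pi)-\hat J(\pi))^2\lesssim H^2L\,I(\hat d^\pi)$. This has the form of an information-ratio inequality (Russo & Van Roy, 2018). The quantity $I$ does not involve the reward, and it measures how much information about $\pi$ the batch lacks.

For comparison with concentrability bounds, suppose the transitions are i.i.d. with $x_t\sim\mu_b$. With $\mu_\pi=d^\pi/H$, define

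$$C^\pi=\max_x\frac{\mu_\pi(x)}{\mu_b(x)},\qquad C_2^\pi=\sum_x\frac{\mu_\pi(x)^2}{\mu_b(x)}\le C^\pi.$$

**Corollary 4.3.** *For i.i.d. data, with probability at least $1-2\delta$, every task and every deterministic policy $\pi$ satisfy*

$$J(\pi)-J(\hat\pi)\lesssim\min\left\{L\sqrt{\frac{\mathbb V^\pi SC^\pi}{(1-\gamma)T}}+\frac{L^2SC^\pi}{(1-\gamma)^2T},\ \ \sqrt{\frac{L^3SC_2^\pi}{(1-\gamma)^4T}}\right\}.$$

In the worst case $\mathbb V^\pi\asymp H^2$, and the first bound reduces, up to logarithms, to the single-reward minimax order $\sqrt{SC^\pi/((1-\gamma)^3T)}$ (Rashidinejad et al., 2021; Li et al., 2024a). The second has the order stated by Koppel et al. (2024, Theorem 4.3), under a weaker mismatch condition.

**Lower bounds.** Fix any kernel $P$, counts $n_x\ge1$ and weighting $d\ge0$. Let $\Lambda$ be the law of a random kernel $P'$ with independent rows, where $P'_x$ is the empirical distribution of $2n_x$ draws from $P_x$. Thus $P'$ has mean $P$ and differs from it only by sampling noise. The learner receives $n_x$ independent draws from each $P'_x$.

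For a compact class $\mathcal V$ of functions, define the local risk

$$\mathfrak R(\mathcal V)=\inf_{\tilde q}\ \mathbb E\sup_{0\le d'\le d,\ V'\in\mathcal V}\Big|\tilde q(d',V')-\sum_xd'(x)P'_xV'\Big|.$$

The infimum is over all estimators, including those that know $P$.

Let $\mathbb E_P$ denote expectation over a batch with the same counts drawn from $P$ itself. Call a transition *minor* if $P_{x_ty_t}\le1/2$, and set

$$\nu_v=\mathbb E_P\Big(\sum_{t\ni v,\ \text{minor}}w_{x_t}^2\Big)^{1/2},\qquad \tau_y=\frac1{\nu_y}\,\mathbb E_P\Big(\sum_{t\ni y,\ \text{minor}}z_t^2\Big)^{1/2},$$

with $\tau_y=0$ if $\nu_y=0$. The number $\tau_y\le\mathrm{sp}(V)$ is the typical TD error of $V$ on arrival at $y$.

**Theorem 4.4.** *(a) For any $V$, the class $\mathcal V=\{V':|V'(y)-V(y)|\le\tau_y\text{ for all }y\}$ satisfies*

$$\mathfrak R(\mathcal V)\ge\tfrac1{34}\,\mathbb E_P\,N(d,V).$$

*(b) Suppose $\max_yP_{xy}\le1-1/(2n_x)$ whenever $d(x)>0$. Then $\mathcal V=[0,1]^S$ satisfies*

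$$\mathfrak R(\mathcal V)\ge\tfrac1{612}\,\mathbb E\Big[\sup_{V\in\mathcal V}N(d,V)+I(d)\Big].$$

*In the last expectation the batch may be drawn either from $P$ or from $P'\sim\Lambda$.*

Part (a) says that the leading term of (3.1) is unavoidable once $V$ may vary by one TD error. It bounds the risk over a neighborhood by the penalty at its center. Part (b) is fully two-sided: over all bounded value functions, the whole of (3.1) is tight up to a factor $O(L)$, at every sample size.

For regret the learner needs a decision to make. Given a deterministic $\pi$, the *twin MDP* has two actions at each state $s$. The first has the unknown law $P'_{s,\pi(s)}$, and the second has the known law $P_{s,\pi(s)}$.

**Theorem 4.5.** *Let $\pi$ be deterministic and $d=d^\pi$. Let $\mathcal V$ be either class in Theorem 4.4, under its stated conditions, and let $\underline R$ be the corresponding lower bound. Put $B=\max_{V'\in\mathcal V}\mathrm{sp}(V')$ and $n_{\min}=\min_sn_{s,\pi(s)}$. There is a real-valued reward for the twin MDP, drawn jointly with $P'\sim\Lambda$ and the batch, under which every algorithm has expected regret at least*

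$$\underline R/4-H^2BS^2/n_{\min}.$$

*Under this reward the optimal value function is within $HBS/\sqrt{n_{\min}}$ of $\mathcal V$ in expected sup norm.*

Both theorems are proved in Appendix F. With $V=V^\pi$ in part (a), Theorem 4.5 matches the leading term of $\mathrm{Pen}(d^\pi,V^\pi)$ up to $O(\sqrt L)$. Our upper bounds extend to bounded real rewards by rescaling, which affects only the coefficient of $I$.

## 5. Examples

We report no experiments. The following calculations show how the penalty behaves.

### 5.1. Many Successors

If each pair has at most $m$ observed successors, Cauchy–Schwarz gives $\mathrm{In}\le\sqrt m\,\mathrm{Out}$, and $I(d)\le(m+1)\sum_xw_x$. Uniformity then costs at most $O(\sqrt m)$ in the leading term.

Many successors need not cost anything when they are shared. Put weight $1$ on a pair with two successors, and weight $1/S$ on each of $S$ pairs with uniform successors. Sample each pair $n$ times. Every $V\in[0,H]^S$ then has $N(d,V)\lesssim H/\sqrt n$, and $I(d)\le5/n$. When the one-step variances are of order $H^2$, both earlier uniform bounds in Table 1 are at least of order $H\sqrt{S/n}$.

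### 5.2. Small Variance

Suppose the transition laws under $\pi$ share a common component of mass $1/2$. Then $\mathrm{sp}(V^\pi)\le1+\frac\gamma2\mathrm{sp}(V^\pi)$, so $\mathbb V^\pi\le8H$. The leading term in the first bound of Corollary 4.3 becomes $LH\sqrt{SC^\pi/T}$, however many modes the transitions have.

If $V^\pi$ has zero one-step variance along $\pi$, the rate is $1/T$ up to logarithms. TEP-VI needs to know neither fact.

## 6. Conclusions

In a finite MDP, applying the Bernstein penalty at both ends of each transition makes it valid for every policy and reward. The resulting measure can be computed, it can be optimized in polynomial time, and it is locally tight in the senses of Theorems 4.4 and 4.5. Practical constants, a regret lower bound without a remainder, and function approximation remain open.

## A. Expanded Literature Review

| Reference | Valid for | Leading term, up to logarithms | Adapts to variance |
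|---|---|---|---|
| Yin & Wang (2021a); Li et al. (2024a) | one reward fixed in advance | $\mathrm{Out}$ | yes |
| Li et al. (2024b); Ridel & Cohen (2026) | all value functions | $\sqrt S\cdot\mathrm{Out}$ | yes |
| Al-Marjani et al. (2023) | all rewards and deterministic policies | $\mathrm{poly}(H)\big(S\sum_xd(x)^2/n_x\big)^{1/2}$ | no |
| This work | all value functions and weightings | $\mathrm{Out}+\mathrm{In}$ | yes |

*Table 1: Bounds on spurious correlation. Several of the earlier results are stated for episodic MDPs.*

The closest work is Al-Marjani et al. (2023), whose bound already pays for $S$ once and not at each pair. It is stated at the true occupancy and does not adapt to the value function or to the graph. For deterministic policies, (E.3) below recovers its form from our penalty.

Yin & Wang (2021b) show that uniform evaluation costs an extra factor $S$ in the worst case under a minimum-visitation assumption. The term $\mathrm{In}$ shows where that cost arises: at heavily weighted pairs with many successors. Version-space methods (Xie et al., 2021) also cover many policies, but they pay a global complexity for the function class.

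Several tools below are borrowed:

- Sums of row and column norms describe the expected $\ell_\infty\to\ell_1$ norm of a random matrix (Gittens & Tropp, 2009). Theorem 3.1 can be seen as a self-normalized analogue that holds for all weightings and value functions at once.
- The exponential inequality in Lemma D.1 follows Cesa-Bianchi et al. (2007) and Fan et al. (2015).
- Lemma B.1 is the total-variance argument of Azar et al. (2013). The use of squared value functions in Lemma D.2 follows Zhang et al. (2021).
- Refining a reference function is the variance-reduction idea of Sidford et al. (2018).
- The prior $\Lambda$ is a form of the classical ghost-sample argument.

## B. Technical Preliminaries

The functional $N$ is a seminorm in $V$. Both $N$ and $I$ are nondecreasing in $d$.

Write $\widehat{\mathbb V}(d,V)=\sum_xd(x)\widehat{\mathrm{Var}}_x(V)$. Each vertex satisfies $\phi_v^2\le\omega_v\sum_{t\ni v}w_{x_t}(V(y_t)-\hat P_{x_t}V)^2$, and each transition touches two vertices. Cauchy–Schwarz therefore gives

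$$N(d,V)\le\sqrt{2\,I(d)\,\widehat{\mathbb V}(d,V)}.\tag{B.1}$$

**Lemma B.1.** *Let $Q$ be $P$ or $\hat P$, and let $d(s,a)=d(s)\pi(a\mid s)\ge0$. For a function $D$, put $e(s)=D(s)-\gamma\sum_a\pi(a\mid s)Q_{sa}D$. Then*

$$\gamma\sum_xd(x)\mathrm{Var}_{Q_x}(D)\le\sum_xd(x)\,[\gamma Q_xD^2-D(s)^2]+2\|D\|_\infty\sum_sd(s)|e(s)|.$$

*If $d$ is the occupancy of $\pi$ under $Q$, the first sum on the right equals $-\rho D^2\le0$.*

*Proof.* We have $\gamma\mathrm{Var}_{Q_x}(D)\le\gamma Q_xD^2-(\gamma Q_xD)^2$. At a stop pair both sides are zero. By Jensen's inequality,

$$\sum_a\pi(a\mid s)(\gamma Q_{sa}D)^2\ge(D(s)-e(s))^2\ge D(s)^2-2\|D\|_\infty|e(s)|.$$

Multiply by $d(s)$ and sum over $s$. The last claim follows from (2.1). ∎

Take $D=V^\pi-\min V^\pi$, for which $|e|\le1$. Since $\gamma\ge1/2$, the lemma, applied in each of the two models, yields

$$\mathbb V^\pi\le4H\,\mathrm{sp}(V^\pi),\qquad\widehat{\mathbb V}(\hat d^\pi,\hat V^\pi)\le4H^2.\tag{B.2}$$

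## C. Details of Algorithm Execution

Let $\hat{\mathcal K}$ be the set of occupancies of the empirical model with stop actions.

**Algorithm 1: TEP-VI**

1. Set $W_0=0$ and $K=\lceil\log_2(2T)\rceil$.
2. For $k=1,\dots,K$:
   - Find a saddle point $(d_k,b_k)$ of $\max_{d\in\hat{\mathcal K}}\min_{b\in\mathcal B(W_{k-1})}\langle d,r-b\rangle$.
   - Solve $W_k(s)=\max_a\{r(s,a)-b_k(s,a)+\gamma\hat P_{sa}W_k\}$, where the maximum includes stop.
   - Let $\pi_k(a\mid s)\propto d_k(s,a)$, with an arbitrary choice at states of zero occupancy.
3. Choose $k\ge1$ maximizing $\rho W_k$. Return $\pi_k$ with stop replaced by any fixed action.

The game is bilinear on compact convex sets, so a saddle point exists. Its value is $\max_d\langle d,r-b_k\rangle=\rho W_k$. The Bellman equation gives $g_{W_k}\le b_k$.

Since $b_k\ge0$, we have $W_k\le H$. The stop action gives $W_k(s)\ge-|W_{k-1}(s)|/10$. By induction, $\|W_k\|_\infty\le H$.

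Rewards are nonnegative, so replacing stop by another action cannot lower the true return.

## D. Technical Lemmas and Their Proofs

### D.1. Proof of Theorem 3.1

For a function $f(x,y)$, define

$$M(f)=\sum_{t=1}^T\big[f(x_t,y_t)-P_{x_t}f(x_t,\cdot)\big].$$

Let $U$ be a nonempty set of vertices. Say that $h$ is *described by* $U$ if it has one of the two forms

$$h(x,y)=\tfrac12\min\{\alpha_x,\alpha_y\}\max\{\chi_x,\chi_y\}(\beta_y-\beta_x)\,\mathbf 1\{x,y\in U\},$$

$$h(x,y)=-\tfrac12\,\mathbf 1\{x\in U,\ y\notin U\},$$

where $\alpha,\beta\in[0,1]^U$ and $\chi\in\{0,1\}^U$.

**Lemma D.1.** *With probability at least $1-\delta$, every $U$ and every $h$ described by $U$ satisfy*

$$M(h)\le\sum_th(x_t,y_t)^2+|U|L.$$

*Proof.* Fix $h$ and note that $|h|\le1/2$. For $u\ge-1/2$ we have $e^{u-u^2}\le1+u$. Hence $P_xe^{h-h^2}\le1+P_xh\le e^{P_xh}$. Iterating over $t$ gives

$$\mathbb E\exp\Big(M(h)-\sum_th(x_t,y_t)^2\Big)\le1.$$

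By Markov's inequality, the exponent exceeds $k(L-3)$ with probability at most $e^{-k(L-3)}$.

First restrict $\alpha$ and $\beta$ to multiples of $1/T$. There are at most $2SA$ vertices, so sets of size $k$ describe at most $2(4SA(T+1)^2)^k$ such functions. Since $4SA(T+1)^2e^{3-L}\le\delta/3$, the total failure probability is at most $2\sum_{k\ge1}(\delta/3)^k\le\delta$.

For general $\alpha$ and $\beta$, round both down to the grid. This changes $h$ by at most $1/T$ everywhere. It therefore changes $M(h)$ by at most $2$ and the sum of squares by at most $1$. The slack $3k$ absorbs these changes. ∎

Work on this event. By shifting and scaling, assume $V\in[0,1]^S$. Suppose first that $d$ is supported on observed pairs. For $f(x,y)=w_x(V(y)-\hat P_xV)$ we have

$$M(f)=\sum_xd(x)(\hat P_x-P_x)V.$$

Define

$$f_1(x,y)=\min\{\omega_x,\omega_y\}\,(V(y)-\hat P_xV),\qquad f_2(x,y)=-(\omega_x-\omega_y)_+.$$

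Then $f\ge f_1+f_2$ everywhere. On logged transitions $\omega_y\ge\omega_x$, so there $f=f_1$ and $f_2=0$. It follows that $M(f)\le M(f_1)+M(f_2)$.

*Unobserved transitions.* For $\lambda>0$, let $U_\lambda=\{v:\omega_v>\lambda\}$, and let $h_\lambda$ be the function of the second form for $U_\lambda$. It is zero if $U_\lambda$ is empty. Each $h_\lambda$ vanishes on the batch, and $f_2=2\int_0^\infty h_\lambda\,d\lambda$. Lemma D.1 gives

$$M(f_2)\le2L\int_0^\infty|U_\lambda|\,d\lambda=2L\,I(d).$$

*Ranking the vertices.* Give each vertex the score $\sigma_v=\omega_v+\phi_v/\sqrt L$. The function $f_1$ vanishes whenever an endpoint has score zero. Rank the other vertices by decreasing score.

For $j\ge0$, let $B_j$ contain the vertices with ranks in $[2^j,2^{j+1})$. For each nonempty $B_j$, let $\bar\sigma_j$ be its largest score and put $U^j=B_0\cup\dots\cup B_j$. Let $f^j$ be the restriction of $f_1$ to those $(x,y)$ with both endpoints in $U^j$ and at least one in $B_j$. Then $f_1=\sum_jf^j$.

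The function $h^j=f^j/(2\bar\sigma_j)$ is described by $U^j$, with

$$\alpha_v=\min\{1,\omega_v/\bar\sigma_j\},\qquad\chi_v=\mathbf 1\{v\in B_j\},\qquad\beta_x=\hat P_xV,\qquad\beta_y=V(y).$$

The truncation at $1$ does not alter $\min\{\alpha_x,\alpha_y\}$, because an endpoint in $B_j$ has $\omega_v\le\bar\sigma_j$. Moreover,

$$\sum_th^j(x_t,y_t)^2\le\sum_{v\in B_j}\frac{\phi_v^2}{4\bar\sigma_j^2}\le\frac{2^jL}4,\qquad|U^j|\le2^{j+1}.$$

Lemma D.1 gives $M(f^j)\le\frac92\,2^j\bar\sigma_jL$.

For $j\ge1$, the $2^{j-1}$ vertices with ranks in $(2^{j-1},2^j]$ all have score at least $\bar\sigma_j$. Hence $\sum_j2^j\bar\sigma_j\le2\sum_v\sigma_v$, and

$$M(f_1)\le9L\sum_v\sigma_v=9L\,I(d)+9\sqrt L\,N(d,V).$$

Together, the two bounds give

$$\sum_xd(x)(\hat P_x-P_x)V\le9\sqrt L\,N(d,V)+11L\,I(d).$$

Apply this to $V$ with $d$ restricted to the pairs of positive error, and to $1-V$ with $d$ restricted to the other pairs. Monotonicity in $d$ gives (3.1).

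Finally, an unobserved pair adds at most $w_x$ to $\mathrm{Err}$ and exactly $w_x$ to $I$. So (3.1) holds for every $d$. ∎

### D.2. Changing the Value Function

The next lemma replaces the unknown $V^\pi$ by any function with small Bellman residual. For a given $d$, abbreviate

$$a(V)=22\sqrt L\,N(d,V),\qquad\iota=HL\,I(d).$$

**Lemma D.2.** *Work on the event of Theorem 3.1. Let $\pi$ be a policy, possibly using stop, and let $d$ be $\hat d^\pi$ or $d^\pi$. For $\|W\|_\infty\le H$, put $G=\sum_s|\sum_ad(s,a)g_W(s,a)|$. Then*

$$\mathrm{Err}(d,V^\pi)\le2a(W)+G/10+10^5\iota,\tag{D.1}$$

$$a(W)\le2a(V^\pi)+G/20+10^5\iota.\tag{D.2}$$

*Proof.* Let $V=V^\pi$, $D=V-W$ and $\Sigma=\widehat{\mathbb V}(d,D)$. Then $\|D\|_\infty\le2H$. The Bellman equation for $V$ gives

$$D(s)-\gamma\sum_a\pi(a\mid s)\hat P_{sa}D=\sum_a\pi(a\mid s)\big[g_W(s,a)+\gamma(P_{sa}-\hat P_{sa})V\big].$$

Apply Lemma B.1 with $Q=\hat P$. By (2.1), its first sum is at most $0$ if $d=\hat d^\pi$, and at most $\gamma\,\mathrm{Err}(d,D^2)$ if $d=d^\pi$. Dividing by $\gamma\ge1/2$, we obtain in both cases

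$$\Sigma\le\mathrm{Err}(d,D^2)+8H\big(G+\mathrm{Err}(d,V)\big).$$

Squaring is $4H$-Lipschitz on $[-2H,2H]$, so $\widehat{\mathbb V}(d,D^2)\le16H^2\Sigma$. Also $\mathrm{sp}(D^2)\le4H^2$. By (3.1) and (B.1),

$$\mathrm{Err}(d,D^2)\le88\sqrt{2H\iota\Sigma}+88H\iota\le\Sigma/2+7832H\iota.$$

Since $\mathrm{Err}(d,V)\le a(V)+22\iota$, it follows that

$$\Sigma\le16H\big(G+a(V)+1001\iota\big).$$

Now use (B.1) again, together with $\sqrt{pq}\le p/20+5q$:

$$a(D)\le22\sqrt{32\,\iota\,\big(G+a(V)+1001\iota\big)}\le\frac{G+a(V)}{20}+8\cdot10^4\,\iota.$$

The triangle inequality $a(W)\le a(V)+a(D)$ gives (D.2). The inequality $a(V)\le a(W)+a(D)$ gives

$$a(V)\le\tfrac{20}{19}\big(a(W)+G/20+8\cdot10^4\iota\big).$$

Adding $22\iota$ gives (D.1). ∎

## E. Proofs of Theorems 4.1 and 4.2 and Corollary 4.3

**Proof of Theorem 4.1.** By (2.3), the error is at most $\mathrm{Err}(\hat d^\pi,V^\pi)$. Apply (D.1) with $W=\hat V^\pi$, for which $G=0$.

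The information-ratio form stated in Section 4 follows from (B.1), (B.2) and the trivial bound $|J(\pi)-\hat J(\pi)|\le H$. ∎

**Proof of Theorem 4.2.** *Every round is pessimistic.* We have $d_k=\hat d^{\pi_k}$. By (2.3), (D.1) with $W=W_{k-1}$, and (3.2),

$$J(\pi_k)\ge\min_{b\in\mathcal B(W_{k-1})}\langle d_k,r-b\rangle=\rho W_k.\tag{E.1}$$

Hence $J(\hat\pi)\ge\max_{k\ge1}\rho W_k$. A duality gap $\zeta$ weakens (E.1) by $\zeta$ and affects nothing else.

*The residual along the comparator contracts.* Fix $\pi$ and let $d=d^\pi$. By (E.1), we may assume $\rho W_k\le J(\pi)$ for all $k\ge1$. Put

$$G_k=\langle d,|g_{W_k}|\rangle,\qquad\kappa=2a(V^\pi)+10^5\iota.$$

By (D.2), $a(W_k)\le\kappa+G_k/20$. Then (3.1) and (3.2) give

$$\mathrm{Err}(d,W_k)\le a(W_k)+44\iota\le2\kappa+G_k/20,\qquad\langle d,b_k\rangle\le3\kappa+G_{k-1}/5.$$

By (2.2),

$$0\le J(\pi)-\rho W_k\le\langle d,g_{W_k}\rangle+2\kappa+G_k/20.\tag{E.2}$$

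Since $g_{W_k}\le b_k$ and $b_k\ge0$, we have $|g_{W_k}|\le2b_k-g_{W_k}$. Combining this with (E.2),

$$G_k\le8\kappa+\tfrac25G_{k-1}+\tfrac1{20}G_k,\qquad\text{so}\qquad G_k\le9\kappa+\tfrac12G_{k-1}.$$

Now $G_0=\langle d,r\rangle\le H$, and $H/T\le I(d)\le\kappa$. Therefore $G_K\le19\kappa$. By (E.1) and (E.2),

$$J(\pi)-J(\hat\pi)\le22\kappa\lesssim\mathrm{Pen}(d^\pi,V^\pi).$$

*Passing to the true variance.* Let $V=V^\pi$ and $\Sigma=\widehat{\mathbb V}(d,V)$. For each pair,

$$\widehat{\mathrm{Var}}_x(V)\le\hat P_x(V-P_xV)^2=\mathrm{Var}_{P_x}(V)+(\hat P_x-P_x)V^2-2(P_xV)(\hat P_x-P_x)V.$$

Sum against $d$, and apply (3.1) and (B.1) to $V$ and to $V^2$. This gives

$$\Sigma-\mathbb V^\pi\lesssim H\sqrt{L\,I(d)\,\Sigma}+H^2L\,I(d).$$

Hence $\Sigma\lesssim\mathbb V^\pi+H^2L\,I(d)$. The remaining claims follow from (B.1) and (B.2). ∎

**Proof of Corollary 4.3.** If $T\mu_b(x)\ge8L$, the Chernoff bound gives $n_x\ge T\mu_b(x)/2$ except with probability $e^{-L}$. Otherwise $\bar n_x\ge1>T\mu_b(x)/(8L)$. So with probability at least $1-\delta$, all pairs satisfy $\bar n_x\ge T\mu_b(x)/(8L)$.

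For deterministic $\pi$, at most $2S$ vertices have nonzero weight. Each weight is at most $8LHC^\pi/T$. Thus $I(d^\pi)\le16LHSC^\pi/T$, and Theorem 4.2 gives the first bound.

For the second, let $\Psi=\sum_xd^\pi(x)^2/\bar n_x$. Then $\sum_v\phi_v^2\le2H^2\Psi$ and $\sum_v\omega_v^2\le2\Psi$. Cauchy–Schwarz over the $2S$ vertices gives

$$\mathrm{Pen}(d^\pi,V^\pi)\lesssim HL\sqrt{S\Psi}.\tag{E.3}$$

Finally, $\Psi\le8LH^2C_2^\pi/T$. ∎

## F. Proofs of Theorems 4.4 and 4.5

**Two models with the same batch.** List the pairs as $x_1,\dots,x_T$ according to their counts. Draw $Y^0_t,Y^1_t,Y^2_t\sim P_{x_t}$ independently. For $i=1,2$, set

$$P^i_x=\frac1{2n_x}\sum_{t:\,x_t=x}\big(\delta_{Y^0_t}+\delta_{Y^i_t}\big).$$

Each $P^i$ has law $\Lambda$.

Sampling $n_x$ times from a row amounts to drawing $n_x$ uniform indices among its $2n_x$ atoms. The atoms are i.i.d. and independent of the indices. We may therefore relabel them so that all drawn atoms belong to $Y^0$. This produces one batch $\mathcal D$ such that both $(P^1,\mathcal D)$ and $(P^2,\mathcal D)$ have the required joint law.

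By the triangle inequality,

$$\mathfrak R(\mathcal V)\ge R:=\frac12\,\mathbb E\sup_{0\le d'\le d,\ V'\in\mathcal V}\Big|\sum_xd'(x)(P^1_x-P^2_x)V'\Big|.$$

We prove both parts of Theorem 4.4 for $R$.

We use Khintchine's inequality: $\mathbb E|\sum_t\epsilon_tc_t|\ge\|c\|_2/\sqrt2$ for independent uniform signs $\epsilon_t$ (Szarek, 1976). Exchanging $Y^1_t$ and $Y^2_t$ preserves the law. So any functions $h_t$ satisfy

$$\mathbb E\Big|\sum_t\big(h_t(Y^1_t)-h_t(Y^2_t)\big)\Big|\ge\frac1{\sqrt2}\,\mathbb E\Big(\sum_t\big(h_t(Y^1_t)-h_t(Y^2_t)\big)^2\Big)^{1/2}.\tag{F.1}$$

**The outgoing end.** Fix $V'\in\mathcal V$. Choosing $d'$ to keep only the pairs of one sign captures at least half the sum of absolute values. By (F.1),

$$R\ge\frac1{8\sqrt2}\sum_xw_x\,\mathbb E\Big(\sum_{t:\,x_t=x}\big(V'(Y^1_t)-V'(Y^2_t)\big)^2\Big)^{1/2}.\tag{F.2}$$

**The incoming end.** Suppose $\mathcal V$ is a box with half-widths $\tau_y$. Put

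$$\Delta_y=\sum_tw_{x_t}\big(\mathbf 1\{Y^1_t=y\}-\mathbf 1\{Y^2_t=y\}\big).$$

Taking $d'=d$ gives $R\ge\frac14\sum_y\tau_y\,\mathbb E|\Delta_y|$. By (F.1) and Jensen's inequality in $Y^2$,

$$\mathbb E|\Delta_y|\ge\frac1{\sqrt2}\,\mathbb E\Big(\sum_tw_{x_t}^2\big(\mathbf 1\{Y^1_t=y\}-P_{x_ty}\big)^2\Big)^{1/2}\ge\frac{\nu_y}{2\sqrt2}.$$

The last step keeps only the minor transitions into $y$. Therefore

$$R\ge\frac1{8\sqrt2}\sum_y\tau_y\nu_y.\tag{F.3}$$

**Proof of Theorem 4.4(a).** Take $V'=V$ in (F.2). Jensen's inequality replaces $V(Y^2_t)$ by $P_xV$. Replacing $P_xV$ by the empirical mean decreases the sum of squares further. Hence $\mathbb E_P\,\mathrm{Out}\le8\sqrt2R$.

Each pair has at most one successor of probability above $1/2$. By subadditivity of the square root, transitions that are not minor contribute at most $\mathrm{Out}$ to $\mathrm{In}$. By the definition of $\tau_y$ and (F.3),

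$$\mathbb E_P\,N\le2\,\mathbb E_P\,\mathrm{Out}+\sum_y\tau_y\nu_y\le24\sqrt2R\le34R.\qquad∎$$

**Proof of Theorem 4.4(b).** The cube has half-widths $1/2$, so (F.3) gives $\sum_y\nu_y\le16\sqrt2R$.

Next, average (F.2) over a uniform $V'\in\{0,1\}^S$. Given that $(x_t,Y^1_t)$ is minor, the conditional mean of $|V'(Y^1_t)-V'(Y^2_t)|$ is at least $1/4$. Jensen's inequality gives $\sum_x\nu_x\le32\sqrt2R$. Thus $\nu:=\sum_v\nu_v\le68R$.

It remains to bound the penalty by $\nu$. For any batch, let $\hat\nu_v=(\sum_{t\ni v,\ \text{minor}}w_{x_t}^2)^{1/2}$, and let $V\in[0,1]^S$.

- We have $\phi_x\le\hat\nu_x$. If $x$ has a successor of probability above $1/2$, center $V$ at that successor's value. Otherwise all transitions from $x$ are minor.
- As in part (a), $\mathrm{In}\le\mathrm{Out}+\sum_y\hat\nu_y$.
- In the same way, $\sum_y\omega_y\le\sum_xw_x+\sum_y\hat\nu_y$.

These three facts give

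$$\sup_{V\in[0,1]^S}N(d,V)+I(d)\le2\sum_v\hat\nu_v+2\sum_xw_x.$$

Under $P$, a pair with $d(x)>0$ logs a minor transition with probability at least $1-e^{-1/2}>1/3$. So $w_x\le3\nu_x$.

Under $P$ we also have $\mathbb E\hat\nu_v=\nu_v$. Under $P'\sim\Lambda$, the conditional mean of $\hat\nu_v^2$ given the atoms is the average of its values on $Y^0$ and on $Y^1$. Jensen's inequality and subadditivity then give $\mathbb E\hat\nu_v\le\sqrt2\,\nu_v$.

In both cases the expectation in the theorem is at most $9\nu\le612R$. ∎

**Proof of Theorem 4.5.** Identify each state $s$ with the pair $(s,\pi(s))$. Choose $V'\in\mathcal V$ to maximize $\sum_sd(s)|(P^1_s-P^2_s)V'|$, by a rule symmetric in the two models. Define

$$r(s,1)=V'(s)-\tfrac\gamma2(P^1_s+P^2_s)V',\qquad r(s,2)=V'(s)-\gamma P_sV'.$$

The learner sees the same reward and batch in both models, so it returns the same policy.

Let $\xi_s=\frac\gamma2(P^1_s-P^2_s)V'$. At the first action, the Bellman residual of $V'$ is $\xi_s$ under $P^1$ and $-\xi_s$ under $P^2$. At the second action it is $0$ under both. The choice of $V'$ gives $\mathbb E\sum_sd(s)|\xi_s|\ge\gamma R$.

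Put $\varepsilon=\max_{i,s}\|P^i_s-P_s\|_1$. Then $|\xi_s|\le B\varepsilon/2$. Each of the $2S$ rows satisfies $\mathbb E\|P^i_s-P_s\|_1^2\le S/(2n_{\min})$, so $\mathbb E\varepsilon^2\le S^2/n_{\min}$. Every policy's value function is within $HB\varepsilon/2$ of $V'$, which proves the last claim of the theorem.

Consider a policy that takes the first action at $s$ with probability $p_s$. In either model its transition rows are within $\varepsilon$ of those of $P$ in $\ell_1$. By (2.1), its state occupancy is within $H^2\varepsilon$ of $d$ in $\ell_1$. By (2.2), its return is therefore within $H^2B\varepsilon^2/2$ of

$$\rho V'\pm\sum_sd(s)p_s\xi_s,$$

with the plus sign under $P^1$ and the minus sign under $P^2$.

Compare the learner with $p_s=\mathbf 1\{\xi_s>0\}$ under $P^1$, and with $p_s=\mathbf 1\{\xi_s<0\}$ under $P^2$. The learner's linear terms cancel, so its two regrets sum to at least

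$$\sum_sd(s)|\xi_s|-2H^2B\varepsilon^2.$$

By symmetry the two regrets have the same expectation. Each expectation is therefore at least

$$\frac{\gamma R}2-\frac{H^2BS^2}{n_{\min}}\ge\frac{\underline R}4-\frac{H^2BS^2}{n_{\min}}.\qquad∎$$
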